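\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\DRev}{\mathrm{DRev}}
\newcommand{\Frac}{\mathrm{Frac}}
\newcommand{\Int}{\mathrm{Int}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}

\title{The Value of Lotteries with Restricted Bundles\\ and Independent Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much revenue a seller facing one buyer can gain from lotteries when she may allocate only the sets in a given family $D\subseteq 2^{[n]}$, which contains the empty set. For every such $D$ we determine, up to a universal constant, the worst-case ratio between optimal revenue and optimal deterministic revenue under independent values. The ratio lies between $W(D)$ and $76\,W(D)$, where $W(D)$ is an integrality gap of the set family whose definition involves no distributions, prices or incentives. The upper bound holds for subadditive valuations and the lower bound for additive ones. As a consequence we classify all Boolean constraint languages that permit allocating nothing: the worst-case ratio is $\Theta(1)$, $\Theta(n/\log n)$ or $\Theta(n)$, and explicit closure properties decide which. We also find the ratio, up to a constant, for the bases of every matroid without loops or coloops.
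\end{abstract}

\section{Introduction}

A seller with one item and one buyer has no use for lotteries, since a posted price is optimal~\cite{myerson}. With two items this is no longer so, even when the values are independent~\cite{thanassoulis,hartreny,ddt}. With correlated values the gain from lotteries is unbounded~\cite{bckw,hartnisan}.

Under independence, the gain is known to be a constant factor in several settings. This was shown for unit-demand buyers by Chawla, Malec and Sivan~\cite{cms}, for additive buyers by Babaioff et al.~\cite{bilw}, and for subadditive buyers by Rubinstein and Weinberg~\cite{rw}. The first two constants have since been reduced to $3$ and $2.5$~\cite{jinlu,gh}. In all these settings the seller can offer any one item by itself. Eden et al.~\cite{eden} allow complements, which cannot be offered in isolation from their parts, and obtain a factor $4d+16$ for complementarity of degree $d$.

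Kash and Frongillo~\cite{kf} proposed treating the set $D$ of permissible allocations as a parameter of the problem. This expresses supply restrictions, and after a change of coordinates it also expresses non-additive valuations. They asked for bounds on the ratio between the revenue attainable with allocations in $\conv(D)$ and with allocations in $D$. We determine the worst case of this ratio, up to a universal constant, for independent values and every family of $0/1$ allocations that includes allocating nothing. We know of no earlier result that does so for general families.

\subsection{General Characterization}

We call the $n$ coordinates of an allocation \emph{features}, and write $\Gamma(D)$ for the worst-case ratio. Our main result, Theorem~\ref{thm:main}, is
\[
W(D)\le\Gamma(D)\le 76\,W(D).
\]
To define $W(D)$, reveal members of $D$ in stages, and earn a given reward, depending on the feature and the stage, when a feature first appears. We call this a \emph{ladder}. In a fractional ladder we reveal points of $\conv(D)$ instead, and are paid for each increase in the running maximum of a coordinate. The \emph{ladder gap} $W(D)$ is the largest ratio between the fractional and integral optima. The proof has three parts.
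\begin{itemize}
\item For the lower bound we place the stages at widely separated price scales. This device comes from Briest et al.~\cite{bckw} and Hart and Nisan~\cite{hartnisan}, who used it with correlated values. The closest analogue of our theorem is due to Psomas, Schvartzman and Weinberg~\cite{psw}, who showed that the geometric quantity behind those constructions also bounds the advantage of lotteries over grand bundling from above.
\item For the upper bound we separate one dominant feature from the rest, in the spirit of Cai, Devanur and Weinberg~\cite{cdw}. A flat fee accounts for the rest, whatever $D$ is.
\item The main step converts an arbitrary menu of lotteries into a fractional ladder (Lemma~\ref{lem:root}). Sorting the menu by price does not work, because a buyer with a high value may pay a small amount for a small probability. We instead take a square root of a smoothed version of the buyer's surplus. The result is a fractional ladder for every $D$, and it keeps a constant fraction of the payment attributable to the dominant feature.
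\end{itemize}

\subsection{Evaluating the Gap}

The theorem turns a question about all distributions and all mechanisms into one about a set family. We use it to settle a number of cases, always for one buyer with independent values and with the empty allocation permitted.
\begin{itemize}
\item Suppose $D$ is cut out by constraints drawn from a fixed set of Boolean relations. If these are all closed under AND, the ratio is at most $76$. If not, but they are all closed under XOR or all closed under complementation, its worst case is $\Theta(n/\log n)$. In every other case it is $\Theta(n)$ (Theorem~\ref{thm:tri}). Thus rules of the form ``$i$ requires $j$ and $k$'' keep the ratio constant, while rules of the form ``$i$ requires $j$ or $k$'' can make it linear.
\item For the bases of a matroid without loops or coloops, the ratio is within a constant of the density of the dual matroid (Theorem~\ref{thm:matroid}). A seller who must sell exactly $k$ of $n$ items or none, with $0<k<n$, has ratio $\Theta(n/(n-k))$.
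\item For $m$ goods and one independent weight for each nonempty set of goods, the ratio is at most $76$ if a weight is earned by receiving all of its set. It is at least $(2^m-1)/m$ if a weight is earned by receiving any good in its set (Section~\ref{sec:complements}).
\end{itemize}

\section{Preliminaries}

Let $[n]=\{1,\dots,n\}$ be the set of features and let $D\subseteq2^{[n]}$ be the family of permissible allocations. Throughout, $\emptyset\in D$. We discard features that lie in no member of $D$, and we identify sets with their indicator vectors. A feature may be an item, or a benefit that a set of goods provides.

The buyer has a type $x=(x_1,\dots,x_n)$ with independent coordinates, and a measurable value $v(x,T)\in[0,\infty)$ for each $T\subseteq[n]$. As in~\cite{rw}, we assume that $v(x,T)$ depends only on $(x_j)_{j\in T}$, that $v(x,\emptyset)=0$, and that
\[
v(x,T)\le v(x,T\cup T')\le v(x,T)+v(x,T').
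\]
We call such a distribution and valuation an \emph{instance}. It is \emph{additive} if $v(x,T)=\sum_{j\in T}x_j$.

\subsection{Menus and Revenue}

A mechanism gives each type a lottery $\sigma(x)$ over $D$ and charges a price $p(x)$. The buyer's utility is his expected value $v(x,\sigma)$ less the price. We require truthfulness and individual rationality. Let $\Rev$ be the supremum of $\E[p(x)]$ over all mechanisms, and $\DRev$ the supremum over those in which each $\sigma(x)$ is a single member of $D$. Then $\Gamma(D)$ is the least $\gamma$ such that $\Rev\le\gamma\,\DRev$ in every instance.

We may assume that prices are nonnegative. Indeed, if $\inf p=-c<0$, then truthfulness gives every type utility at least $c$, so all prices can be raised by $c$. The \emph{menu} $\M$ of a mechanism consists of the pairs $(\sigma(x),p(x))$ together with $(\emptyset,0)$. Every type receives a best option in $\M$. The marginals of a lottery $\sigma$ form a vector $s\in\conv(D)$, where $s_j$ is the probability of receiving feature $j$.

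\subsection{Ladders}

Call $a\in[0,1]^n$ \emph{attainable} if for every $j$ there is an $s\in\conv(D)$ with $s\le a$ and $s_j=a_j$. Points of $\conv(D)$ are attainable. Since $\conv(D)$ is compact, the coordinatewise supremum of any nonempty set of attainable vectors is attainable. In particular, so is any union of members of $D$.

\begin{definition}
A \emph{fractional ladder} is a sequence $0=a^0\le a^1\le\dots\le a^L$ of attainable vectors. An \emph{integral ladder} is a sequence $\emptyset=Z^0\subseteq Z^1\subseteq\dots\subseteq Z^L$ of unions of members of $D$. Given rewards $R_j^\ell\ge0$, the \emph{value} of a ladder is
\[
\sum_{\ell=1}^L\sum_{j=1}^n R_j^\ell\,(a_j^\ell-a_j^{\ell-1}).
\]
Let $\Frac(R)$ and $\Int(R)$ be the suprema of the value over fractional and integral ladders. The \emph{ladder gap} $W(D)$ is the least $w$ such that $\Frac(R)\le w\,\Int(R)$ for all $L$ and $R$.
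\end{definition}

An integral ladder earns $R^\ell_j$ exactly when $j\in Z^\ell\setminus Z^{\ell-1}$, in which case we say that $j$ \emph{enters} at level $\ell$. Every integral ladder is a fractional ladder, so $W(D)\ge1$.

\section{General Characterization}

\begin{theorem}\label{thm:main}
For every family $D\subseteq 2^{[n]}$ containing $\emptyset$,
\[
W(D)\le\Gamma(D)\le 64\,W(D)+12\le76\,W(D).
\]
The lower bound holds even if only additive instances with finite support are allowed.
\end{theorem}

The proof uses five lemmas. The first is the lower bound. It makes every feature so rarely valuable that almost all revenue comes from types who value exactly one.

\begin{lemma}\label{lem:lower}
If $\Rev\le\gamma\,\DRev$ in every additive instance with finite support, then $W(D)\le\gamma$.
\end{lemma}

\begin{proof}
Fix rewards $R$ and a fractional ladder $a$ of value $F>0$. Put $\Delta_j^\ell=a_j^\ell-a_j^{\ell-1}$. Let $P$ be the set of pairs $(j,\ell)$ with $\Delta^\ell_j>0$, and let $\delta$ be the least such increment. Fix $\eta>0$ and $K>(1+\eta)/\delta$, and define
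\[
t_j^\ell=\frac{(1+\eta)K^\ell}{\Delta_j^\ell}\quad\text{for }(j,\ell)\in P,
\qquad
\bar t_\ell=\frac{(1+\eta)K^\ell}{\delta}.
\]
Then $K^\ell\le t_j^\ell\le\bar t_\ell<K^{\ell+1}$. For small $\varepsilon>0$, let $x_j=t_j^\ell$ with probability $\varepsilon R_j^\ell/t_j^\ell$ for each $(j,\ell)\in P$, and let $x_j=0$ otherwise, independently over $j$. Writing $e_j$ for the $j$th unit vector, the type $t_j^\ell e_j$ has probability $(1-O(\varepsilon))\,\varepsilon R_j^\ell/t_j^\ell$. Types with two or more nonzero coordinates have probability $O(\varepsilon^2)$ and bounded values, so they contribute $O(\varepsilon^2)$ to revenue, uniformly over mechanisms.

For each $(j,\ell)\in P$, offer at price $K^\ell$ a lottery with marginals $s\le a^\ell$ and $s_j=a_j^\ell$. This gives the type $t_j^\ell e_j$ utility
\[
t_j^\ell a_j^\ell-K^\ell=t_j^\ell a_j^{\ell-1}+\eta K^\ell .
\]
Every cheaper option gives him at most $t_j^\ell a_j^{\ell-1}$, so he pays at least $K^\ell$. Therefore
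\[
\Rev\ge\frac{\varepsilon F}{1+\eta}-O(\varepsilon^2).
\]

Now take any deterministic menu. Let $\pi_j$ be the lowest price of an option containing $j$, or $\infty$ if there is none. For $\ell\ge1$ let $Z^\ell=\{j:\pi_j\le\bar t_\ell\}$. This is the union of the options costing at most $\bar t_\ell$, so these sets form an integral ladder. The type $t_j^\ell e_j$ pays either $0$ or $\pi_j$, and never more than $t_j^\ell$. His contribution to revenue is thus zero if $j\notin Z^\ell$, at most $\varepsilon R_j^\ell$ if $j$ enters at level $\ell$, and at most $\varepsilon R_j^\ell\,\bar t_{\ell-1}/K^\ell$ if $j$ entered earlier. Hence
\[
\DRev\le\varepsilon\,\Int(R)+\varepsilon\,\frac{1+\eta}{\delta K}\sum_{j,\ell}R_j^\ell+O(\varepsilon^2).
\]
Divide by $\varepsilon$, and let $\varepsilon\to0$, then $K\to\infty$, then $\eta\to0$. This gives $F\le\gamma\,\Int(R)$.
\end{proof}

For the upper bound, fix an instance with $\DRev<\infty$. For $I\subseteq[n]$ let
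\[
V(x,I)=\max_{T\in D}v(x,T\cap I).
\]
This is monotone and subadditive in $I$, and depends only on $(x_j)_{j\in I}$. The \emph{pivot} $j(x)$ is the first feature $j$ that minimizes $V(x,[n]\setminus\{j\})$. Let $N(x)$ be this minimum and let $t(x)=v(x,\{j(x)\})$. By monotonicity and subadditivity, every lottery $\sigma$ over $D$ with marginals $s$ satisfies
\begin{equation}\label{eq:sandwich}
t(x)\,s_{j(x)}\le v(x,\sigma)\le t(x)\,s_{j(x)}+N(x).
\end{equation}

The next lemma is the only step of the upper bound that uses independence. Its proof is the stopping-time argument of Hoffmann-J{\o}rgensen~\cite{hj}.

\begin{lemma}\label{lem:pivot}
$\E[N]\le4\,\DRev$.
\end{lemma}

\begin{proof}
We suppress $x$. Offering every nonempty member of $D$ at the same price $y>0$ shows that $\Pr[V([n])>y]\le\DRev/y$. For $0\le k\le n$ let $A_k=V(\{1,\dots,k\})$ and $B_k=V(\{k+1,\dots,n\})$, and put $Y=\max_k\min(A_k,B_k)$.

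We claim that $N\le2Y$. This is clear if $A_n\le Y$. Otherwise let $k\ge 1$ be least with $A_k>Y$. Then $A_{k-1}\le Y$, and $B_k\le Y$ by the definition of $Y$. So $V([n]\setminus\{k\})\le A_{k-1}+B_k\le2Y$.

Let $E_k$ be the event that $k$ is the least index with $A_k>y$. Since $B_k$ is nonincreasing in $k$, the event $Y>y$ implies that for some $k$ both $E_k$ and $B_k>y$ hold. These two events depend on disjoint sets of coordinates, so
\[
\Pr[Y>y]\le\sum_k\Pr[E_k]\Pr[B_k>y]\le\Pr[V([n])>y]^2\le\min\{1,\DRev^2/y^2\}.
\]
Integrating over $y$ gives $\E[Y]\le2\,\DRev$.
\end{proof}

Now fix a mechanism with menu $\M$. For $\theta>0$ define
\[
g_j(\theta)=\sup_{(\sigma,p)\in\M}\Big(s_j-\frac p\theta\Big),
\]
where $s$ denotes the marginals of $\sigma$. This is the surplus, per unit of value, of a buyer who values feature $j$ at $\theta$ and values nothing else. The function $g_j$ takes values in $[0,1]$, is nondecreasing in $\theta$, and is convex in $1/\theta$. Its increments control the payments of the actual types.

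\begin{lemma}\label{lem:pay}
Let a type have pivot $j$, parameters $t$ and $N$, and payment $p$. Then $p\le t+N$, and if $t>0$,
\[
p\le2t\,\big(g_j(2t)-g_j(t)\big)+2N.
\]
\end{lemma}

\begin{proof}
The first claim follows from individual rationality and~\eqref{eq:sandwich}. Let $s$ be the marginals of the type's lottery. For any option in $\M$ with marginals $s'$ and price $p'$, truthfulness and~\eqref{eq:sandwich} give $ts'_j-p'\le ts_j+N-p$. Hence $g_j(t)\le s_j-(p-N)/t$. Also $g_j(2t)\ge s_j-p/(2t)$. Subtracting proves the second claim.
\end{proof}

The vector $g(\theta)$ need not be attainable, because subtracting $p/\theta$ from every coordinate reduces the small coordinates proportionally more than the large ones. The next lemma, which is the main step, repairs this at a cost of a factor $4$ in every increment.

\begin{lemma}\label{lem:root}
Define
\[
b_j(\theta)=\sup_{c\ge1}\sqrt{g_j(c\theta)/c}\,.
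\]
Then $b(\theta)$ is attainable and nondecreasing in $\theta$, and for all $j$ and $\theta$,
\[
b_j(2\theta)-b_j(\theta)\ge\tfrac14\big(g_j(2\theta)-g_j(\theta)\big).
\]
\end{lemma}

\begin{proof}
Monotonicity is inherited from $g$. To prove attainability, define for $\epsilon\ge0$ and $z\in[0,1]$
\[
\psi_\epsilon(z)=\sup_{c\ge1}\sqrt{(z-\epsilon/c)_+/c}\,.
\]
Since $(\emptyset,0)\in\M$, exchanging suprema gives $b_j(\theta)=\sup_{(\sigma,p)\in\M}\psi_{p/\theta}(s_j)$. Attainable vectors are closed under suprema. So it suffices to show that $(\psi(s_1),\dots,\psi(s_n))$ is attainable for each lottery $\sigma$ and each $\psi=\psi_\epsilon$.

The function $\psi$ is nondecreasing, takes values in $[0,1]$, and has $\psi(0)=0$. Using $c/\lambda$ in place of $c$ in its definition shows that
\begin{equation}\label{eq:star}
\psi(\lambda z)\ge\lambda\psi(z)\qquad\text{for }0<\lambda\le1,
\end{equation}
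and this is trivial for $\lambda=0$. Fix $j$. If $s_j=0$, the empty allocation is a witness for $j$. Otherwise condition $\sigma$ on the event that $j$ is allocated. The resulting marginals $z\in\conv(D)$ have $z_j=1$ and $z_k\le\min\{1,s_k/s_j\}$. Since $\emptyset\in D$, the vector $s'=\psi(s_j)\,z$ lies in $\conv(D)$, and $s'_j=\psi(s_j)$. If $s_k\ge s_j$, then $s'_k\le\psi(s_j)\le\psi(s_k)$. If $s_k<s_j$, then $s'_k\le(s_k/s_j)\psi(s_j)\le\psi(s_k)$ by~\eqref{eq:star}. Thus $s'$ is a witness for $j$.

It remains to bound the increments. Drop the subscript $j$, and put $H=b^2$ and $\Delta=g(2\theta)-g(\theta)$. Note that $0\le\Delta\le g(2\theta)\le H(2\theta)$. We show that
\begin{equation}\label{eq:each}
g(c\theta)/c\le H(2\theta)-\Delta/2\qquad\text{for all }c\ge1.
\end{equation}
If $c\ge2$, the definition of $H(2\theta)$ gives $g(c\theta)/c\le H(2\theta)/2\le H(2\theta)-\Delta/2$. If $1\le c\le2$, let $y=1/c$. Convexity in $1/\theta$ gives $g(c\theta)\le g(2\theta)-(2y-1)\Delta$, and so
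\begin{align*}
g(c\theta)/c&\le g(2\theta)-(1-y)\,g(2\theta)-y(2y-1)\Delta\\
&\le g(2\theta)-(1-2y+2y^2)\Delta\\
&\le H(2\theta)-\Delta/2.
\end{align*}
Taking the supremum over $c$ in~\eqref{eq:each} and using $b\le1$, we get
\[
\Delta/2\le H(2\theta)-H(\theta)\le2\big(b(2\theta)-b(\theta)\big).\qedhere
\]
\end{proof}

The last lemma turns integral ladders into deterministic menus.

\begin{lemma}\label{lem:sell}
Let $0<q_1<\dots<q_L$, and let
\begin{equation}\label{eq:rewards}
R_j^\ell=q_\ell\,\Pr\big[j(x)=j\text{ and }t(x)-N(x)>q_\ell\big].
\end{equation}
Then $\Int(R)\le\DRev$.
\end{lemma}

\begin{proof}
Given an integral ladder, offer each nonempty $T\in D$ with $T\subseteq Z^L$ at price $q_\ell$, where $\ell$ is least with $T\subseteq Z^\ell$. Suppose that $j$ enters at level $\ell$. Then some option containing $j$ costs $q_\ell$, and none containing $j$ costs less. Consider a type with pivot $j$ and $t-N>q_\ell$. By~\eqref{eq:sandwich}, this option gives him utility more than $N$, while options without $j$ give at most $N$. He therefore pays at least $q_\ell$. Each feature enters at most once and each type has one pivot, so the revenue is at least the value of the ladder.
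\end{proof}

We can now assemble the pieces.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is Lemma~\ref{lem:lower}. For the upper bound, index levels by integers $\ell$, put $q_\ell=2^{\ell-3}$, and define $R$ by~\eqref{eq:rewards}. By Lemma~\ref{lem:root}, the vectors $b(2^\ell)$ for $|\ell|\le K$, preceded by $0$, form a fractional ladder. Its value is at least
\[
\frac14\sum_{|\ell|\le K}\sum_jR_j^\ell\big(g_j(2^\ell)-g_j(2^{\ell-1})\big).
\]
By Lemma~\ref{lem:sell}, its value is at most $W(D)\,\DRev$. Letting $K\to\infty$, monotone convergence gives $\E[\Phi]\le4\,W(D)\,\DRev$, where
\[
\Phi(x)=\sum_{\ell:\ q_\ell<t(x)-N(x)}q_\ell\,\big(g_{j(x)}(2^\ell)-g_{j(x)}(2^{\ell-1})\big).
\]

Consider a type with pivot $j$ and payment $p$. If $N\ge t/2$, then $p\le t+N\le3N$. If $N<t/2$, choose $\ell$ with $2^{\ell-1}\le t<2^\ell$. Then $t/8<q_\ell<q_{\ell+1}\le t/2<t-N$. The terms $\ell$ and $\ell+1$ both occur in $\Phi$, and all terms are nonnegative, so Lemma~\ref{lem:pay} gives
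\[
\Phi\ge\frac t8\big(g_j(2^{\ell+1})-g_j(2^{\ell-1})\big)\ge\frac t8\big(g_j(2t)-g_j(t)\big)\ge\frac{p-2N}{16}.
\]
In both cases $p\le16\,\Phi+3N$. The mechanism was arbitrary, so
\begin{equation}\label{eq:final}
\Rev\le64\,W(D)\,\DRev+3\,\E[N].
\end{equation}
Lemma~\ref{lem:pivot} completes the proof.
\end{proof}

\section{Concrete Families}

We now evaluate $W(D)$, and with it $\Gamma(D)$, for several kinds of restriction. No mechanisms or distributions are needed in these arguments.

\subsection{A Recipe for Bounding the Gap}

Two features are \emph{twins} if they lie in exactly the same members of $D$. Twins have equal coordinates in every attainable vector. Merging them and adding their rewards therefore leaves $W(D)$ unchanged.

A sequence of features $j_1,\dots,j_h$ is \emph{triangular} if there are \emph{witnesses} $T_1,\dots,T_h\in D$ such that $T_i$ contains $j_i$ and none of $j_{i+1},\dots,j_h$. Let $\tau(J)$ be the length of a longest triangular sequence in $J\subseteq[n]$. Features that enter an integral ladder at strictly increasing levels form a triangular sequence: for a feature entering at level $\ell$, take a member of $D$ that contains it and lies in $Z^\ell$.

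\begin{lemma}\label{lem:low}
If $J$ is nonempty and contains no twins, then $W(D)\ge|J|/\tau(J)$.
\end{lemma}

\begin{proof}
Order $J$ so that the number of members of $D$ containing a feature is nonincreasing. If $i$ precedes $j$, some member contains $i$ but not $j$, since otherwise they would be twins. Let $z^i$ be the average of the members containing $i$, and let $\rho=1-1/|D|$. Then $z^i_i=1$, and $z^i_j\le\rho$ whenever $i$ precedes $j$.

In rounds $r=1,\dots,m$, go through $j\in J$ in order and list the vector $\rho^{m-r}z^j\in\conv(D)$. The running coordinatewise maxima of this list form a fractional ladder. At the level $(r,j)$, give reward $1$ to feature $j$ and $0$ to all others. Coordinate $j$ is at most $\rho^{m-r+1}$ before this level and equals $\rho^{m-r}$ after it. So the value is at least $|J|(1-\rho^m)$.

Only one feature is rewarded at each level. Thus the features from which an integral ladder earns a reward form a triangular sequence in $J$, and $\Int(R)\le\tau(J)$. Now let $m\to\infty$.
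\end{proof}

The matching upper bound is an ordered version of the covering argument of Eden et al.~\cite{eden}.

\begin{lemma}\label{lem:up}
Suppose that every ordering of $[n]$ has a random triangular subsequence containing each feature with probability at least $1/\alpha$. Then $W(D)\le\alpha$.
\end{lemma}

\begin{proof}
Given $R$, let $r_j=\max_\ell R_j^\ell$ be attained at level $\ell(j)$. Then $\Frac(R)\le\sum_jr_j$. Order the features by nondecreasing $\ell(j)$. For a triangular subsequence $j_1,\dots,j_h$, let $Z^\ell$ be the union of the witnesses $T_i$ with $\ell(j_i)\le\ell$. Each $j_i$ enters this ladder at level $\ell(j_i)$. Taking expectations gives $\Int(R)\ge\sum_jr_j/\alpha$.
\end{proof}

\begin{corollary}\label{cor:linear}
Every $D$ has $\Gamma(D)\le76n$. For $n\ge2$, the family $D_n=\{\emptyset\}\cup\{T:|T|\ge n-1\}$ has $\Gamma(D_n)\ge n/2$.
\end{corollary}

\begin{proof}
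A single feature is a triangular sequence, so Lemma~\ref{lem:up} applies with $\alpha=n$. The family $D_n$ has no twins. Its nonempty members omit at most one feature, so $\tau([n])\le2$. Apply Lemma~\ref{lem:low} and Theorem~\ref{thm:main}.
\end{proof}

\subsection{Exactly $k$ items, and other matroid restrictions}

Let $M$ be a matroid on $[n]$ without coloops, let $r^*$ be the rank function of its dual, and define the dual density
\[
\alpha(M)=\max_{J\ne\emptyset}\frac{|J|}{r^*(J)}.
\]

\begin{theorem}\label{thm:matroid}
If $M$ has no loops and $D$ consists of $\emptyset$ and the bases of $M$, then $\alpha(M)/2\le W(D)\le\alpha(M)$. If $M$ has no cocircuit of size two and $D$ consists of $\emptyset$ and the circuits of $M$, then $W(D)=\alpha(M)$. In both cases $\Gamma(D)=\Theta(\alpha(M))$.
\end{theorem}

\begin{proof}
By Edmonds' theorem~\cite{edmonds}, a nonnegative vector whose sum over each $J$ is at most $r^*(J)$ is a convex combination of independent sets of the dual. So there is a random set $I$, always disjoint from some basis $B$, that contains each feature with probability $1/\alpha(M)$. For $j\in I$, the set $B\cup\{j\}$ contains a circuit through $j$. If $j$ is not a loop, it also contains a basis through $j$. These meet $I$ only in $j$, so $I$ is triangular in every order. Lemma~\ref{lem:up} gives both upper bounds.

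The family of bases has no twins. Indeed, if a basis contains both $j$ and $k$, then $k$ can be exchanged out, as it is not a coloop. In a triangular sequence, all features but the first avoid the basis $T_1$. Hence $\tau(J)\le1+r^*(J)\le2r^*(J)$.

The family of circuits has no twins either. Any two features $j,k$ avoid a common basis $B$, and the circuit in $B\cup\{j\}$ separates them. A triangular sequence contains no cocircuit, for the witness of the earliest element of that cocircuit would be a circuit meeting it in exactly one element. Hence $\tau(J)\le r^*(J)$. Lemma~\ref{lem:low} gives both lower bounds.
\end{proof}

For the sets of size exactly $k$, where $0<k<n$, we have $\alpha=n/(n-k)$. For the minimal cuts of a simple graph, $\alpha$ is the fractional arboricity of the graph. For the spanning trees of an $n$-cycle, $\alpha=n$. For the spanning trees of a loopless $3$-edge-connected graph, however, $\alpha\le3$: if deleting $J$ leaves $c\ge2$ components, then $|J|\ge3c/2$ and $r^*(J)=|J|-c+1\ge|J|/3$.

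\subsection{Complements and coverage}\label{sec:complements}

For some families, fractional ladders can be rounded without loss.

\begin{lemma}\label{lem:meet}
If $D$ is closed under intersection, then $W(D)=1$.
\end{lemma}

\begin{proof}
Let $T_j\in D$ be the intersection of the members containing $j$. Let $a$ be attainable, and take $s\in\conv(D)$ with $s\le a$ and $s_j=a_j$. Every $k\in T_j$ has $a_k\ge s_k\ge s_j=a_j$. So each set $\{j:a_j>y\}$ is the union of the sets $T_j$ of its elements. Given a fractional ladder, draw $y$ uniformly from $[0,1]$ and let $Z^\ell=\{j:a_j^\ell>y\}$. This is an integral ladder, and $j$ enters at level $\ell$ with probability $a_j^\ell-a_j^{\ell-1}$.
\end{proof}

Suppose there are $m$ goods, and each nonempty $U\subseteq[m]$ is a feature with an independent weight $x_U\ge0$. Compare two ways of valuing a set $S$ of goods:
\[
\sum_{U\subseteq S}x_U\qquad\text{and}\qquad\sum_{U:\,U\cap S\ne\emptyset}x_U .
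\]

The first expresses complements. Its allocations $\{U:U\subseteq S\}$ are closed under intersection, so $\Gamma\le76$ regardless of the degree of complementarity. This remains true in the full model of Eden et al.~\cite{eden}, where the buyer uses only his best subset from a downward-closed family $\mathcal C$. Here we take $v(x,T)=\max_{S\in\mathcal C}\sum_{U\in T,\,U\subseteq S}x_U$, which is subadditive in $T$. Their lower bounds concern item pricing and grand bundling, and so do not conflict with this.

The second is a coverage valuation, and is submodular. It has no twins. Let $U_1,\dots,U_h$ be triangular, with witnesses given by sets of goods $S_1,\dots,S_h$. A good in $U_i\cap S_i$ lies in no earlier $S_k$, so $h\le m$. Hence $\Gamma\ge(2^m-1)/m$. This is the counterpart for independent weights of an exponential gap found by Briest et al.~\cite{bckw} for a buyer who wants any one good from a private set.

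\subsection{Two product lines}

Lemmas~\ref{lem:low} and~\ref{lem:up} do not determine $W(D)$ in general. If $D$ consists of the prefixes of $[n]$, then $W(D)=1$ by Lemma~\ref{lem:meet}. Yet the decreasing order has no triangular subsequence of length two, so Lemma~\ref{lem:up} gives only $n$.

Now let $D$ consist of all prefixes and all suffixes, with $n=k^2$. The sequence $1,\dots,n$ is triangular, so Lemma~\ref{lem:low} gives only $1$. We show that $W(D)\ge\sqrt n/4$. Split $[n]$ into $k$ consecutive blocks of size $k$ and reverse each block. The resulting ordering $\pi$ has no monotone subsequence longer than $k$. At level $\ell$, give reward $1$ to $\pi(\ell)$ alone.

The average $z^j$ of $\{1,\dots,j\}$ and $\{j,\dots,n\}$ equals $1$ at $j$ and $1/2$ elsewhere. So the running maxima of $z^{\pi(1)},\dots,z^{\pi(n)}$ have value at least $n/2$. An integral ladder earns its rewards on a triangular subsequence of $\pi$. Within it, the features witnessed by prefixes increase and those witnessed by suffixes decrease, so $\Int(R)\le2k$. Thus two tiered product lines, each with a constant ratio, can together have a ratio of at least $\sqrt n/4$.

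\subsection{All Boolean constraint languages}

We finish with a classification in the style of Schaefer~\cite{schaefer}. Let $\Lambda$ be a set of Boolean relations, each containing the all-zero tuple. A \emph{$\Lambda$-family} is the set of solutions in $\{0,1\}^n$ of a system of constraints. Each constraint applies a relation of $\Lambda$ to a tuple of variables, with repetitions allowed. Let $\Gamma_\Lambda(n)$ be the largest $\Gamma(D)$ over $\Lambda$-families on $n$ variables.

\begin{theorem}\label{thm:tri}
Let every relation in $\Lambda$ contain the all-zero tuple. With constants depending on $\Lambda$, the following hold.
\begin{enumerate}
\item If every relation in $\Lambda$ is closed under coordinatewise AND, then $\Gamma_\Lambda(n)\le76$.
\item If not, but every relation is closed under coordinatewise XOR, or every relation is closed under complementation, then $\Gamma_\Lambda(n)=\Theta(n/\log n)$.
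\item In all other cases, $\Gamma_\Lambda(n)=\Theta(n)$.
\end{enumerate}
\end{theorem}

A \emph{polymorphism} of $\Lambda$ is a Boolean function that preserves every relation of $\Lambda$ when applied coordinatewise. The polymorphisms form a \emph{clone}: they include the projections and are closed under composition. We use two classical results.

\begin{quote}
\textsc{Theorem} (Post~\cite{post}; see the table of clones in~\cite{bcrv}). If a clone contains the constant $0$ but not binary AND, then either all its functions are affine over $\mathbb F_2$, or all its functions are constants or disjunctions of variables.

\textsc{Theorem} (Geiger~\cite{geiger}; Bodnarchuk et al.~\cite{bkkr}). A nonempty relation preserved by all polymorphisms of $\Lambda$ is a projection of the solution set of a finite system of constraints from $\Lambda$ and equalities.
\end{quote}

\begin{proof}[Proof of Theorem~\ref{thm:tri}]
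\emph{Upper bounds.} A $\Lambda$-family inherits each closure property shared by the relations of $\Lambda$. So case 1 follows from Lemma~\ref{lem:meet} and Theorem~\ref{thm:main}, and the upper bound in case 3 is Corollary~\ref{cor:linear}.

In case 2, discard unused features and merge twins, which preserves the closure property. We claim that for any distinct features $j,j'$ and any set $C$ of other features, some $T\in D$ contains $j$ or $j'$ and contains at most half of $C$. If $D$ is closed under XOR, distinct features are linearly independent functionals on the vector space $D$. A uniformly random member containing $j$ then contains each other feature with probability $1/2$. If $D$ is closed under complementation, take a member containing exactly one of $j,j'$. Either it or its complement has the required property.

Given an ordered list of $m\ge2$ features, apply the claim to the first two, with $C$ the remainder. Keep one of the two that lies in $T$, with witness $T$, and continue with the list $C\setminus T$, which has length at least $(m-2)/2$. If a single feature remains, keep it. By induction, this yields a triangular subsequence of length at least $\log_2(m+2)-1$. Remove such subsequences until fewer than $\sqrt n$ features remain, and take the rest singly. This partitions any ordering into $O(n/\log n)$ triangular subsequences. Choosing one uniformly at random, Lemma~\ref{lem:up} gives $W(D)=O(n/\log n)$.

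\emph{Lower bounds.} In cases 2 and 3 the polymorphisms include $0$ but not AND, so Post's theorem applies. In case 2 they include XOR or negation, so they are all affine. They therefore preserve the relation
\begin{equation}\label{eq:parity}
w\oplus x\oplus y\oplus z=0.
\end{equation}
In case 3 they include neither XOR nor negation. An affine function that is not a constant or a projection yields one of these two when suitable variables are set to $0$. So under either alternative of Post's theorem, all polymorphisms are constants or disjunctions. They therefore preserve the relation
\begin{equation}\label{eq:or}
z\le x\vee y.
\end{equation}

By the second quoted theorem, a constraint of the relevant form can be replaced by constraints from $\Lambda$ with $O(1)$ new variables, where equalities are removed by identifying variables. A system with $O(m)$ variables and constraints of that form thus becomes a $\Lambda$-family on $O(m)$ variables with the same projection onto the original ones. Twins and triangular sequences within a set $J$ depend only on the projection onto $J$. Hence it suffices to apply Lemma~\ref{lem:low} to systems built from~\eqref{eq:parity} or~\eqref{eq:or}. We reach exactly $n$ variables by adding unconstrained ones.

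In case 2, take $m=2^d$ variables $s_y$, indexed by $y\in\mathbb F_2^d$. For each $y$ with at least two ones, choose $i$ with $y_i=1$ and impose
\[
s_y\oplus s_{y\oplus e_i}\oplus s_{e_i}\oplus s_0=0 .
\]
The solutions are the affine functions of $y$. They form a space of dimension $d+1$ with no twins. The witnesses of a triangular sequence are linearly independent, so $\tau\le d+1$ and $W\ge m/(\log_2m+1)$.

In case 3, take variables $s_1,\dots,s_m$, $c_1,\dots,c_m$ and $z$, and impose
\[
s_i\le z,\quad c_i\le s_i\quad(1\le i\le m),\qquad
c_i\le c_{i-1},\quad z\le c_{i-1}\vee s_i\quad(2\le i\le m).
\]
All of these have the form~\eqref{eq:or}. If $s_i=s_k=0$ with $i<k$, then $c_{k-1}=0$, so $z=0$ and $s=0$. Conversely, any $s$ with at most one zero extends to a solution by $z=1$ and $c_i=\min(s_1,\dots,s_i)$. The projection onto $s$ is therefore the family $D_m$ of Corollary~\ref{cor:linear}, and $W\ge m/2$.

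In both cases we may take $m=\Theta(n)$, and Theorem~\ref{thm:main} transfers the bounds from $W$ to $\Gamma$.
\end{proof}

\section{Discussion}

For one buyer with independent values, and any family of $0/1$ allocations that includes the empty one, the worst-case value of lotteries is the ladder gap up to a constant. We close with an interpretation and some limits of this result.

\subsection{Why Lotteries Help}

Kash and Frongillo~\cite{kf} observed that $D$ and $\conv(D)$ have the same support function, and hence the same transport cost in their dual problem. Our proof does not use duality, but the observation has a counterpart in it. A buyer who pays a flat fee and chooses freely gains nothing from lotteries, and by Lemma~\ref{lem:pivot} such a fee accounts, up to a constant, for everything except the pivot.

A large gain from lotteries must therefore come from screening buyers by their pivots. An allocation meant for a low-value buyer of one feature also makes other features cheap. If those other features are always the same, as in a family closed under intersection, randomizing cannot avoid them. If there is a choice, a lottery can spread the exposure and leave part of every feature to be sold at a higher price. The proof of Lemma~\ref{lem:low} shows that even a very small part is enough, because the seller can exploit it again at many scales.

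\subsection{Correlated Values}

Inequality~\eqref{eq:final} holds for every joint distribution of the coordinates. The upper bound therefore extends, with a different constant, to any class of correlated distributions in which $\E[N]=O(\DRev)$. Some such condition is needed, since $W(2^{[n]})=1$ while the ratio for correlated values is unbounded~\cite{hartnisan}.

\subsection{Limitations}

We have not optimized the constant $76$. It cannot be reduced to $1$, because lotteries can strictly help with two independent items and no restrictions~\cite{ddt}. The theorem also concerns the worst case over distributions. Our hard instances are discrete and have widely separated values, and the ratio for a particular distribution may be far below $W(D)$.

Lemma~\ref{lem:root} conditions a lottery on a feature and then mixes it with the empty allocation. This is why we need $0/1$ allocations and $\emptyset\in D$. General quantities, and sellers who are obliged to allocate, are part of the framework of~\cite{kf} but are not covered here. Nor do we treat several buyers.

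Finally, $W(D)$ is a supremum over ladders of all lengths. We have evaluated it for structured families, but we give no algorithm for a general $D$. It would be useful to know how long a ladder must be to come within a constant factor of the gap.

\end{document}
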